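# Gradient Averaging at a Kink: Exact Steady-State Error and Limit Law for Non-Smooth Stochastic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel stochastic method of Omidvar, Liu, Lau, Tsang and Pakravan steps along a running average of stochastic gradients. Its theory assumes smoothness, but its showcase is the non-smooth support vector machine (SVM). We ask what the averaging does at the kinks of such an objective.

With step size $\alpha$, the steady-state error of the plain subgradient method is governed by $\frac\alpha2(\sigma^2+|\bar g|^2)$, where $\sigma^2$ is the noise variance and $\bar g$ is the mean subgradient. We prove that averaging with a vanishing weight removes the second term and leaves the first unchanged. The result is uniform over step sizes and over coercive differences of Lipschitz convex functions. It requires bounded, non-degenerate noise, which may be discrete, and an arbitrarily small randomization of the initial state. It is false without noise. At a sharp minimum with isotropic noise, the rescaled iterate converges to an explicit Gibbs law and the optimality gap to a Gamma law. We also obtain the exact error constant for SVMs.

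## I. Introduction

Many problems in learning and signal processing have the form

$$\min_{x\in\mathbb R^d}F(x)=\mathbb E_\zeta[f(x,\zeta)],\tag{1}$$

where $\zeta$ is a random observation or a mini-batch from a large dataset. Hinge losses, $\ell_1$ regularizers and exact penalties give $F$ *kinks*, that is, points where its gradient jumps. The minimizer typically lies on one.

Omidvar et al. [1] let several agents solve (1) in parallel, each using an exponential average of its stochastic gradients. The weight $\omega$ of the newest gradient tends to zero. For smooth $F$, they show that the average tracks the true gradient. They then apply the method to SVMs, noting in a footnote that non-differentiable points are almost never met.

The iterates may indeed never land on a kink, but they keep stepping across kinks, and a slow average cannot track a gradient that keeps jumping. This raises the question studied here: *near a non-smooth minimizer, does gradient averaging change the error of the subgradient method, and by how much?* Three lines of work bear on it.

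### A. Stochastic Subgradient Methods

Let $\bar g$ and $\sigma^2$ be the mean and variance of the stochastic subgradient. Expanding $|x^{k+1}-x^*|^2$ shows that, in steady state, the plain method satisfies

$$\mathbb E\langle\bar g(x),x-x^*\rangle=\tfrac\alpha2\,\mathbb E\big[\sigma^2(x)+|\bar g(x)|^2\big].\tag{2}$$

This is a fluctuation–dissipation relation in the sense of Yaida [2]. For convex $F$, the left side bounds the optimality gap, and it equals the gap when $F-F(x^*)$ is positively homogeneous about $x^*$. The term $|\bar g|^2$ is negligible at a smooth minimum. At a kink it survives both small steps and large batches. A term of this kind also appears in the steady-state bounds of Ying and Sayed [3].

### B. Momentum on Smooth Problems

Gradient averaging is heavy-ball momentum with coefficient $1-\omega$. On smooth problems with small steps, momentum has the same leading-order behaviour as stochastic gradient descent [4], [5]. Gaussian limit laws are proved in [6], [7]. Equipartition for quadratic losses is discussed in [8], and scaling limits at flat minima in [9]. These results do not cover jumps in the mean gradient.

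### C. Momentum and Smoothing on Non-Smooth Problems

Subgradient averaging is classical [10]. The rates of [11], [12] depend on the full second moment of the subgradient, like those of the plain method. The results of [13], [14] concern qualitative convergence. Other approaches randomize the query points [15], [16], use cutting planes [17], or exploit a smooth population objective [18]. We know of no earlier result giving the leading steady-state error of the unmodified momentum recursion at a kink.

### D. Contributions of This Paper

- **An exact balance law for non-smooth, possibly non-convex problems.** As $\omega\to0$, relation (2) holds with $|\bar g|^2$ deleted. The remainder does not depend on the number, shape or spacing of the kinks.
- **A limit law at sharp minima.** For isotropic noise, the limit is a Gibbs law that depends on the noise only through its variance.
- **The error constant for SVMs.** We express it in terms of the dual solution.
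- **The necessity of noise.** With exact subgradients, stable periodic orbits can retain almost all of the deleted term.

Section II formulates the problem and Section III states the main results. Section IV treats SVMs, Section V discusses a solvable example, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

We observe a Borel function $g(x,\zeta)\in\mathbb R^d$ at i.i.d. samples $\zeta^1,\zeta^2,\dots$, each of which may be a mini-batch. Write

$$\bar g(x)=\mathbb E\,g(x,\zeta),\qquad \Sigma(x)=\operatorname{Cov}g(x,\zeta),\qquad \sigma^2(x)=\operatorname{tr}\Sigma(x).$$

**Assumption 1 (Problem structure).**

a) $F=F_1-F_2$ and $\bar g=g_1-g_2$, where each $F_i$ is convex and $G$-Lipschitz, and $g_i$ is a Borel selection of $\partial F_i$.

b) $F$ attains its minimum $F^*$ at a point $x^*$, and $\liminf_{|x|\to\infty}\langle\bar g(x),x\rangle/|x|>0$.

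By the *convex case* we mean $F_2=0$. In that case, (b) holds whenever the set of minimizers is non-empty and bounded.

## III. Steady State of the Gradient-Averaging Algorithm

### A. Algorithm Description

We consider Algorithm 1 of [1] without constraints, as in its SVM application, and hold its two parameters constant. Stacking the agents' updates gives

$$h^k=(1-\omega)h^{k-1}+\omega\,g(x^{k-1},\zeta^k),\qquad x^k=x^{k-1}-\alpha h^k.\tag{3}$$

The choice $\omega=1$ is the plain subgradient method. We denote time averages by

$$\mathbb A_K[\phi]=\frac1K\sum_{k=0}^{K-1}\mathbb E\,\phi(x^k,h^k).$$

### B. Steady-State Analysis

We first state the assumptions on the noise and on the initial state.

**Assumption 2 (Bounded, non-degenerate noise).** For some $\kappa\ge2$ and all $x,\zeta$, we have $|g(x,\zeta)|\le G$ and $\Sigma(x)\succeq(G/\kappa)^2I$.

**Assumption 3 (Generic initial state).** The pair $(x^0,h^0)$ is independent of the samples and satisfies $|x^0-x^*|\le D$ and $|h^0|\le G$. The pair $(x^0/(\alpha G),h^0/G)$ has a density bounded by some $M<\infty$.

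The noise may take finitely many values, and its law may depend discontinuously on $x$. Assumption 3 can be met by an arbitrarily small perturbation of the starting state, made once.

Throughout, $\alpha>0$, $0<\omega\le\frac12$, and

$$\varepsilon(\omega)=\kappa^{c_0}\omega^{1/50},$$

where $c_0$ is an absolute constant. The first theorem covers the general case.

**Theorem 1 (Possibly non-convex case).** *Under Assumptions 1–3,*

$$\limsup_{K\to\infty}\Big|\mathbb A_K\big[\langle\bar g(x),x-x^*\rangle-\tfrac\alpha2\sigma^2(x)\big]\Big|\le\alpha G^2\varepsilon(\omega),$$

$$\limsup_{K\to\infty}\Big|\mathbb A_K\big[|h|^2-\tfrac\omega2\sigma^2(x)\big]\Big|\le\omega G^2\varepsilon(\omega).$$

The second bound replaces the tracking property of [1]. To leading order, $h^k$ has the mean square of an average of pure noise, even when $|\bar g(x^k)|$ is bounded away from zero.

For convex problems we also have a finite-horizon bound.

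**Theorem 2 (Convex case).** *Suppose that Assumptions 1–3 hold in the convex case, that $\sigma^2(x)\le\bar\sigma^2$, and that*

$$K\ge\max\{\omega^{-3},\ D/(\alpha G\omega),\ \omega^{-2}\log M\}.\tag{4}$$

*Then*

$$\mathbb A_K[F-F^*]\le\frac{(D+2\alpha G/\omega)^2}{2\alpha K}+\frac{\alpha\bar\sigma^2}2+\alpha G^2\varepsilon(\omega).$$

The next theorem identifies the whole distribution. Let $k$ be uniform on $\{0,\dots,K-1\}$. Let $\pi_{\alpha,\omega}$ be any weak limit point, as $K\to\infty$, of the law of $\big((x^k-x^*)/\alpha,\ h^k/\sqrt\omega\big)$.

**Theorem 3 (Sharp minimum).** *Suppose that Assumptions 1–3 hold in the convex case. Suppose also that $F(x)-F^*\ge c|x-x^*|$ for some $c>0$, and that $\Sigma(x)\to2\tau I$ as $x\to x^*$. Then, as $\alpha,\omega\to0$ at any relative rate, $\pi_{\alpha,\omega}$ converges weakly to the law with density proportional to*

$$\exp\Big(-\frac{F'(x^*;y)+\frac12|p|^2}{\tau}\Big),\qquad(y,p)\in\mathbb R^{2d},$$

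*where $F'(x^*;\cdot)$ is the directional derivative. In particular, $(F-F^*)/(\alpha\tau)$ converges in law to $\mathrm{Gamma}(d,1)$.*

### C. Comparison with the Existing Results

Theorem 1 and (2) show that the equivalence of momentum and plain descent [4], [5], [7] fails at leading order at a kink.

For a fixed problem and initial law, take $\omega=K^{-1/3}$ and $\alpha=D/(\bar\sigma\sqrt K)$ in Theorem 2. The mean of the iterates then has expected error at most $(1+o(1))\bar\sigma D/\sqrt K$. Unlike the momentum bounds of [11], [12], this leading term does not involve the Lipschitz constant. Unlike the bounded-variance cutting-plane bound of [17], it has no dimension factor. Our assumptions on the noise are stronger than in those works.

The main difficulty is the following. Recursion (3) is a lightly damped leapfrog scheme, and leapfrog makes a large energy error when it crosses a kink [19]. Summing the absolute values of these errors gives a term of the same order as the one we want to remove. We must therefore prove that they cancel.

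Our starting point is that each step multiplies phase-space volume by exactly $(1-\omega)^d$, even for discontinuous $g$. Consequently, the state retains only about $d\omega$ nats of information about the latest sample. This forces regularity of its law in the velocity, which we transfer to the position. Relating information to volume contraction, and then gaining regularity by hypoellipticity, is an idea from random dynamical systems; see [20] for the diffusion case. Here the transfer must work in discrete time, with discrete noise and a discontinuous force.

## IV. An Application Example: Support Vector Machines

Let $a_i$ be the $i$th feature vector multiplied by its label, and consider

$$F(x)=\frac\lambda2|x|^2+\frac1N\sum_{i=1}^N(1-\langle a_i,x\rangle)_+,\qquad\lambda>0.$$

Each example joins the mini-batch independently with probability $B/N<1$. With $s_i(x)=\mathbf 1\{\langle a_i,x\rangle\le1\}$, the oracle and its covariance are

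$$g=\lambda x-\frac1B\sum_{i\in\text{batch}}s_i(x)a_i,\qquad \Sigma(x)=\Big(\frac1B-\frac1N\Big)\frac1N\sum_i s_i(x)a_ia_i^{\top}.$$

Let $\mathcal M=\{i:\langle a_i,x^*\rangle=1\}$ index the examples on the margin. The dual variables $\theta_i\in[0,1]$ satisfy $\lambda x^*=\frac1N\sum_i\theta_ia_i$, with $\theta_i=s_i(x^*)$ for $i\notin\mathcal M$. Define $\Sigma^*$ by substituting $\theta_i$ for $s_i(x)$ in $\Sigma(x)$. Let $P$ be the orthogonal projection onto the span of the margin examples.

**Theorem 4.** *Suppose that the margin examples are linearly independent and have $0<\theta_i<1$. Suppose that $\{a_i:s_i(x)=1\}$ spans $\mathbb R^d$ for every $x$. Fix an initial law with bounded density and bounded support. Then, as $\omega\to0$ and $\alpha/\omega\to0$,*

$$\limsup_{K\to\infty}\Big|\mathbb A_K[F-F^*]-\frac\alpha4\big(\operatorname{tr}\Sigma^*+\operatorname{tr}P\Sigma^*\big)\Big|=o(\alpha).$$

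The regime $\alpha/\omega\to0$ is the one used in [1]. The spanning condition holds if the data are in general position and every linear classifier makes at least $d$ mistakes.

The formula says that noise across the kinks costs twice as much as noise along them. The whole leading error is proportional to $1/B-1/N$, so it vanishes as the batch approaches the full dataset. The extra term $|\bar g|^2$ in (2), by contrast, stays bounded below near $x^*$ whenever $\mathcal M\ne\emptyset$.

That extra term is of order $N^{-2}$ for fixed margin examples. The steady-state gain is therefore small in the single-sample experiments of [1], and it does not explain their observed speed-up. It matters for very large batches, and for kinks shared by all samples, such as those of an $\ell_1$ penalty.

## V. A Solvable Example and Discussion

Take $F(x)=|x|$ on $\mathbb R$, with bounded additive noise of variance $\sigma^2$. Here $\langle\bar g,x\rangle=F$, so (2) and Theorem 1 give the error exactly. The noiseless case behaves differently.

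**Proposition 1.** *Let $\sigma=0$ and $0<t<\sqrt6$. For all small $\omega$, there is a non-empty open set of initial states from which*

$$\lim_{K\to\infty}\mathbb A_K[F]=\alpha\big(t^2/12+o(1)\big)\qquad(\omega\to0).$$

The three cases compare as follows.

| Method | Noise | Steady-state error divided by $\alpha$ |
|---|---|---|
| $\omega=1$ | any | $(1+\sigma^2)/2$ |
| $\omega\to0$ | $\sigma>0$ | $\sigma^2/2$ |
| $\omega\to0$ | $\sigma=0$ | every value in $(0,\frac12)$ occurs |

Without noise, the iterates can lock into crossing the kink at the same fraction of a step every time. Any fixed amount of noise breaks this lock once $\omega$ is small enough. The lower bound on $\Sigma$ in Assumption 2 therefore cannot simply be dropped, even with a random initial state.

Theorem 3 gives the Laplace density $\sigma^{-2}e^{-2|y|/\sigma^2}$ for $x/\alpha$. The plain method does not obey this law: if the noise is bounded by $\frac12$, its iterates eventually satisfy $|x|\le3\alpha/2$.

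## VI. Conclusion

At a kink, gradient averaging cancels the part of the subgradient method's error caused by the jumps of the gradient, and it leaves the part caused by noise. We proved this uniformly over a class of non-convex objectives, and we derived a limit law and an exact SVM constant from it.

The results concern time averages of the unconstrained recursion with constant parameters. Projections and diminishing schedules are not covered. We have not optimized the exponents in $\varepsilon(\omega)$, which are too weak to guide tuning in practice.

## Appendix: Proofs of the Results

We first prove eight lemmas. Put $\beta=1-\omega$ and

$$y_k=\frac{x^k-x^*}{\alpha G},\qquad v_k=-\frac{h^k}G,\qquad V(y)=\frac{F(x^*+\alpha Gy)-F^*}{\alpha G^2}.$$

Rescale $F_1,F_2$ in the same way to 1-Lipschitz convex functions $V_1,V_2$. Divide $g,\bar g,g_1,g_2$ by $G$, regard them as functions of $y$, and let $\xi=g-\bar g$. Recursion (3) becomes

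$$v_{k+1}=\beta v_k-\omega g(y_k,\zeta^{k+1}),\qquad y_{k+1}=y_k+v_{k+1}.\tag{5}$$

Now $|g|\le1$, $|v_k|\le1$, $|v_{k+1}-v_k|\le2\omega$ and $\Sigma\succeq\kappa^{-2}I$. In particular, $d\le\kappa^2$. The function $V\ge0$ is 1-Lipschitz, because $\nabla V=\bar g$ almost everywhere. The standard auxiliary sequence [11], $z_k=y_k+\beta v_k/\omega$, satisfies $z_{k+1}=z_k-g(y_k,\zeta^{k+1})$.

We write $X\lesssim Y$ if $X\le\kappa^cY$ for an absolute constant $c$. This absorbs numerical constants and fixed powers of $d$.

The central quantity is the error of the trapezoid rule,

$$T(y,v)=V(y+v)-V(y)-\tfrac12\langle\bar g(y)+\bar g(y+v),v\rangle,\qquad T_k=T(y_k,v_{k+1}).$$

**Lemma 1.** *Let $q=2\beta/(2-\omega)\le1$ and $W_k=V(y_k)-\frac12\langle\bar g(y_k),v_k\rangle$. Define*

$$\mathcal L_k=\frac{|z_k|^2}2+\frac q\omega W_k,\qquad \mathcal E_k=\frac{|v_k|^2}{2\omega}+qW_k,\qquad \Gamma_k=\frac{\sigma^2(y_k)}2+\frac{\omega|\bar g(y_k)|^2}{2(2-\omega)}+\frac q\omega T_k.$$

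*Then*

$$\mathbb E[\mathcal L_{k+1}-\mathcal L_k]=\mathbb E[\Gamma_k-\langle\bar g(y_k),y_k\rangle],\tag{6}$$

$$\mathbb E[\mathcal E_{k+1}-\mathcal E_k]=\mathbb E[\omega\Gamma_k-(1-\tfrac\omega2)|v_k|^2].\tag{7}$$

*Proof.* Condition on $(y_k,v_k)=(y,v)$. Then

$$\begin{aligned}
\mathbb E[W_{k+1}-W_k-T_k]&=\tfrac12\langle\bar g,v+\mathbb Ev_{k+1}\rangle=(1-\tfrac\omega2)\langle\bar g,v\rangle-\tfrac\omega2|\bar g|^2,\\
\tfrac12\mathbb E[|z_{k+1}|^2-|z_k|^2]&=-\langle\bar g,y\rangle-\tfrac\beta\omega\langle\bar g,v\rangle+\tfrac12(|\bar g|^2+\sigma^2),\\
\tfrac1{2\omega}\mathbb E[|v_{k+1}|^2-|v|^2]&=-(1-\tfrac\omega2)|v|^2-\beta\langle\bar g,v\rangle+\tfrac\omega2(|\bar g|^2+\sigma^2).
\end{aligned}$$

Add $q/\omega$ times the first line to the second, and $q$ times the first line to the third. ∎

The next lemma is a standard drift estimate [21].

**Lemma 2.** *Suppose that $\langle\bar g(y),y\rangle\ge c|y|$ for $|y|\ge L$, where $0<c\le1$. Then, with $\eta=c/8$,*

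$$\limsup_k\mathbb Ee^{\eta|y_k|}\le\eta^{-2}e^{\eta L+1/\omega}.$$

*Proof.* We have $|z-y|\le1/\omega$. If $|z|\ge L':=L+4/(c\omega)$, then $\langle\bar g(y),z\rangle\ge c|z|/2$. Since

$$|z-g|\le|z|-\frac{\langle g,z\rangle}{|z|}+\frac1{2|z|},$$

the increment of $|z|$ then has conditional mean at most $-c/4$. It is always bounded by 1 in absolute value. Hence

$$\mathbb Ee^{\eta|z_{k+1}|}\le(1-\eta^2)\,\mathbb Ee^{\eta|z_k|}+e^{\eta(L'+1)}.$$

Iterate this inequality and use $|y|\le|z|+1/\omega$. ∎

We measure nearby kinks by the oscillation of the subgradients on closed balls:

$$O_r(y)=\sum_{i=1,2}\operatorname{diam}\partial V_i\big(\bar B(y,r)\big)\le4.$$

Let $Z\in\mathbb R^d$ have independent coordinates such that each $\sqrt d\,Z_i$ has density $\cos^2(\pi t/2)$ on $[-1,1]$. Then $|Z|\le1$, and the second derivatives of the density of $Z$ have $L^1$ norm $\lesssim1$.

**Lemma 3.**

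a) *For $0<r\le R$, we have $\mathbb E\,O_r(y+RZ)\lesssim(r/R)\,O_{2R}(y)$.*

b) *For $|v|\le R$, we have $|\mathbb E\,T(y+RZ,v)|\lesssim|v|^3R^{-2}O_{2R}(y)$.*

c) *Let $|v|\le r$ and $\rho\le r$. If $|y'-y|\le\rho$ and $|y'+v'-y-v|\le\rho$, then*

$$|T(y',v')-T(y,v)|\le4\rho\,O_{2r}(y)+r\,O_\rho(y)+r\,O_\rho(y+v).$$

d) *Consider any path with $y_{j+1}=y_j+v_{j+1}$ and $|v_{j+1}-v_j|\le3\omega$. Put $\gamma_j=(g_1+g_2)(y_j)$ and $D_j=\langle\gamma_{j+1}-\gamma_j,v_{j+1}\rangle$. Then*

$$|T_j|\le D_j/2,\qquad\sum_{j<n}D_j\le4|v_0|+12n\omega.$$

*Proof.* (a) Put $s=2\sqrt d\,r$. If $s>R$, the claim follows from $O_r(y+RZ)\le O_{2R}(y)$. Otherwise, fix $U\in\{V_1,V_2\}$ and let

$$\Lambda(x)=\sum_{i=1}^d\big[U(x+se_i)+U(x-se_i)-2U(x)\big].$$

For $\gamma\in\partial U(x)$, the convex function $U(x+\cdot)-U(x)-\langle\gamma,\cdot\rangle$ is non-negative and is at most $\Lambda(x)$ at each point $\pm se_i$. The convex hull of these points contains $\bar B(0,2r)$. So the subgradients of this function on $\bar B(0,r)$ have norm at most $\Lambda(x)/r$, and

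$$\operatorname{diam}\partial U(\bar B(x,r))\le2\Lambda(x)/r.$$

For a convex function $\varphi$ of one variable,

$$\varphi(t+s)+\varphi(t-s)-2\varphi(t)=\int(s-|t-t'|)_+\,\varphi''(dt').$$

Apply this to the $i$th term of $\Lambda(y+RZ)$ and integrate over the $i$th coordinate, whose density is at most $\sqrt d/R$. Summing over $i$ gives

$$\mathbb E\Lambda(y+RZ)\le d^{3/2}s^2R^{-1}\operatorname{diam}\partial U(\bar B(y,2R)),$$

which proves (a).

(b) The expectation is the trapezoid error of $V_R=\mathbb EV(\cdot+RZ)$. The function $\nabla V_R-\bar g(y)$ is the convolution of $\bar g-\bar g(y)$ with the density of $RZ$. Placing two derivatives on that density shows that the third derivatives of $V_R$ on $\bar B(y,R)$ are $\lesssim R^{-2}O_{2R}(y)$. The usual trapezoid estimate gives (b).

(c) Subtracting $\langle\bar g(y),\cdot\rangle$ from $V$, and $\bar g(y)$ from $\bar g$, does not change $T$. After this subtraction, both $|\bar g|$ and the Lipschitz constant of $V$ are at most $O_{2r}(y)$ on $\bar B(y,2r)$. Changing the two function values costs at most $2\rho O_{2r}(y)$. Changing $v'$ to $v$ in the inner product costs the same. Changing the two gradients costs at most $\frac r2(O_\rho(y)+O_\rho(y+v))$.

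(d) By convexity, $V_i(y_{j+1})-V_i(y_j)$ lies between $\langle g_i(y_j),v_{j+1}\rangle$ and $\langle g_i(y_{j+1}),v_{j+1}\rangle$. This gives the first bound. The second follows from $|\gamma_j|\le2$ and

$$\sum_{j<n}D_j=\langle\gamma_n,v_n\rangle-\langle\gamma_0,v_0\rangle-\sum_{j<n}\langle\gamma_j,v_{j+1}-v_j\rangle.\qquad∎$$

From now on, $K$ satisfies (4). Let $\mu$ be the average of the laws of $S_k=(y_k,v_k)$ over $0\le k<K$, and let $\bar T=\frac1K\sum_{k<K}\mathbb ET_k$.

Lemma 3(d) gives the first bound below. The second then follows by summing (7), because $\mathcal E_0\le1/\omega+\omega K$ and $\mathcal E_K\ge-\frac12$:

$$|\bar T|\lesssim\omega,\qquad\mathbb E_\mu|v|^2\lesssim\omega.\tag{8}$$

Our task is to improve the first bound to $o(\omega)$.

**Lemma 4.** *Let $S^+$ be obtained from $S\sim\mu$ by one step of (5) with a fresh sample $\zeta$. Then the mutual information satisfies $I(\zeta;S^+)\le d\omega+Cd\omega^2$ for an absolute constant $C$.*

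*Proof.* For fixed $\zeta$, step (5) is the scaling $v\mapsto\beta v$ followed by two shears. By Fubini's theorem, it is a Borel bijection that multiplies Lebesgue measure by $\beta^d$. Every $S_k$ therefore has a bounded density with bounded support. Its differential entropy $H(S_k)$ is finite, and

$$I(\zeta^{k+1};S_{k+1})=H(S_{k+1})-H(S_k)+d\log(1/\beta).$$

By (4), $H(S_0)\ge-\log M\ge-\omega^2K$. Since $|y_K|\le2K$ and $|v_K|\le1$, we have $H(S_K)\le d\log(8K)$.

Take $k$ uniform. The sample $\zeta^{k+1}$ is independent of $k$, so conditioning on $k$ cannot decrease the mutual information. Thus

$$I(\zeta;S^+)\le d\log(1/\beta)+\omega^2+d\log(8K)/K.$$

The claim follows from $K\ge\omega^{-3}$. ∎

Let $\mathsf H$ denote the Hellinger distance, that is, the $L^2$ distance between square roots of densities. We use the standard facts that $\mathsf H^2$ is jointly convex, does not increase under Markov kernels, and is at most the relative entropy. For two laws at distance $\mathsf H$, with expectations $\mathbb E$ and $\mathbb E'$, we also have

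$$|\mathbb E\phi-\mathbb E'\phi|\le2\mathsf H\|\phi\|_\infty,\qquad \mathbb E|\phi|\le2\mathbb E'|\phi|+2\mathsf H^2\|\phi\|_\infty.\tag{9}$$

**Lemma 5.** *There is a Borel map $b(y,a)$ with $|b(y,a)-a|\le4(d+1)\omega$ and the following property. For each $a\in\mathbb R^d$, the image $\mu_a$ of $\mu$ under $(y,v)\mapsto(y,v+b(y,a))$ satisfies $\mathsf H^2(\mu,\mu_a)\lesssim|a|^2/\omega$.*

*Proof.* Let $u^2$ be the density of $\mu$, and put

$$J_y(a)=\|u(y,\cdot+a)-u(y,\cdot)\|_{L^2(\mathbb R^d)}.$$

This function of $a$ is continuous, even and subadditive. For independent samples $\zeta,\zeta'$, let

$$\delta=g(y,\zeta)-g(y,\zeta'),\qquad\iota(y)=\mathbb E\,J_y(\omega\delta/\beta)^2.$$

The pair $(y,v-\omega g(y,\zeta)/\beta)$ is a function of $S^+$. By Lemma 4, its conditional law given $\zeta$ has mean squared Hellinger distance $\lesssim\omega$ from its unconditional law. The triangle inequality then gives $\int\iota(y)\,dy\lesssim\omega$.

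Fix $y$ and consider the compact symmetric set

$$A_y=\{e:\ |e|\le2,\ J_y(\omega e/\beta)^2\le4\kappa^2\iota(y)\}.$$

By Markov's inequality, $\mathbb P(\delta\notin A_y)\le1/(4\kappa^2)$. For every unit vector $\theta$, it follows that

$$\mathbb E\big[\langle\delta,\theta\rangle^2\mathbf 1\{\delta\in A_y\}\big]\ge2\kappa^{-2}-\kappa^{-2}.$$

Hence the convex hull of $A_y$ contains $\bar B(0,1/\kappa)$. By Carathéodory's theorem, we can write $\beta a/\omega=\sum_{i=0}^dc_ie^{(i)}$ with $e^{(i)}\in A_y$, $c_i\ge0$ and $\sum_ic_i\le\kappa|a|/\omega$.

The vector $a'=(\omega/\beta)\sum_i\lfloor c_i\rfloor e^{(i)}$ lies within $4(d+1)\omega$ of $a$. By subadditivity,

$$J_y(a')\le2\kappa^2|a|\sqrt{\iota(y)}/\omega.$$

Let $b(y,a)$ be a Borel minimizer of $J_y$ on $\bar B(a,4(d+1)\omega)$, which exists by the measurable maximum theorem. Then $\mathsf H^2(\mu,\mu_a)=\int J_y(b(y,a))^2\,dy\lesssim|a|^2/\omega$. ∎

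In Lemmas 6–8, $(y_j,v_j)$ denotes the chain *restarted from $\mu$*. We assume there that $\omega\le\kappa^{-c}$ for a sufficiently large absolute constant $c$. For larger $\omega$, the conclusion of Lemma 8 already follows from (8).

By telescoping, the restarted chain is almost stationary:

$$\|\operatorname{law}(y_j,v_j)-\mu\|_1\le2j/K\le2\omega^2\qquad(j\le1/\omega).\tag{10}$$

Put $m(r)=\mathbb E_\mu O_r(y)+\omega^2$.

**Lemma 6.** *Let $1\le n\le\omega^{-1/2}$ and $\omega^{0.99}n^{3/2}\le\rho\le R$. Take $Z$ independent of the initial state and of the samples. Run a second chain with the same samples, starting from*

$$(y_0',v_0')=\big(y_0,\ v_0+b(y_0,RZ/n)\big).$$

*Put $R_j=\frac Rn\sum_{i=1}^j\beta^i$, so that $\frac{jR}{2n}\le R_j\le R$ for $j\le n$. Then:*

a) *The laws of the two paths satisfy $\mathsf H^2\lesssim R^2/(\omega n^2)$, and $|v_0'-v_0|\le2R/n$.*

b) *Outside an event $\mathcal B$ with $\mathbb P(\mathcal B)\lesssim\omega n^2m(2R)/\rho+\omega^2$, we have $|y_j'-y_j-R_jZ|\le\rho$ for all $j\le n$.*

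*Proof.* Since $\omega$ is small, $4(d+1)\omega\le\rho/(3n)$. Part (a) thus follows from Lemma 5, convexity and data processing.

For (b), let $w_j=v_j'-v_j-\beta^jRZ/n$. Then $|w_0|\le\rho/(3n)$ and $y_j'-y_j-R_jZ=\sum_{i=1}^jw_i$. Moreover,

$$w_j=\beta^jw_0-\omega\sum_{i<j}\beta^{j-1-i}\big[\bar g(y_i')-\bar g(y_i)\big]-\omega X_j,$$

where

$$X_j=\sum_{i<j}\beta^{j-1-i}\big[\xi(y_i',\zeta^{i+1})-\xi(y_i,\zeta^{i+1})\big].$$

Let $\mathcal B$ be the event that either $\sum_{i<n}O_{2R}(y_i)$ or $\max_{j\le n}|X_j|$ exceeds $\rho/(3n\omega)$. By Markov's inequality and (10), the first possibility has probability $\lesssim\omega n^2m(2R)/\rho$.

The threshold is at least $\omega^{-0.01}\sqrt n/3$, and each $X_j$ is a sum of martingale differences bounded by 4. Azuma's inequality in each coordinate bounds the probability of the second possibility by

$$2dn\exp\big(-\omega^{-0.02}/(288d)\big)\le\omega^2.$$

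Outside $\mathcal B$, we show by induction that $|w_j|\le\rho/n$. The earlier bounds give $|y_i'-y_i|\le R+\rho\le2R$ for $i<j$. Hence $|\bar g(y_i')-\bar g(y_i)|\le O_{2R}(y_i)$, and each of the three terms of $w_j$ has norm at most $\rho/(3n)$. ∎

The next lemma shows that the iterates do not linger near kinks.

**Lemma 7.** *For every $r\ge\sqrt\omega$, we have $m(r)\lesssim r^{0.99}$.*

*Proof.* Let $4\le Q\le\omega^{-1/2}$ and $\sqrt\omega\le r\le1$. Apply Lemma 6 with

$$\rho=r,\qquad R=Qr,\qquad n=\big\lceil\sqrt{r/(Q\omega)}\big\rceil.$$

Here $r/Q\le\omega n^2\le4r/Q\le r$. Thus $n\le\omega^{-1/2}$ and $\omega^{0.99}n^{3/2}\le\omega^{0.24}r^{3/4}\le r$, as the lemma requires. By (9) and (10),

$$m(r)\lesssim\mathbb E\,O_r(y_n')+Q^3r\lesssim\mathbb E\,O_{2r}(y_n+R_nZ)+\mathbb P(\mathcal B)+Q^3r.$$

The vector $Z$ is independent of $y_n$, and $2r\le R/2\le R_n\le R$. Lemmas 3(a) and 6(b) therefore give

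$$m(r)\le C_1\big(m(2Qr)/Q+Q^3r\big),$$

where $1\le C_1\lesssim1$ does not depend on $Q$.

Choose $Q=(4C_1)^{100}$, which is allowed because $\omega$ is small. The quantity $m_*=\sup_{r\ge\sqrt\omega}m(r)/r^{0.99}$ is finite, and the ratio is at most 5 for $r\ge1$. The last display yields

$$m_*\le\max\{5,\ m_*/2+C_1Q^3\}.$$

Hence $m_*\lesssim1$. ∎

We can now prove that the trapezoid errors cancel.

**Lemma 8.** $|\bar T|\lesssim\omega^{1.02}$.

*Proof.* Set

$$R=\omega^{0.44},\qquad r=\omega^{0.49},\qquad\rho=\omega^{0.54},\qquad n=2\lfloor\omega^{-0.3}/2\rfloor.$$

These values satisfy the hypotheses of Lemma 6. Let $\chi(v)=\min\{1,(2-|v|/r)_+\}$ and

$$\Psi=\chi(v_0)\,\frac2n\sum_{j=n/2}^{n-1}T_j.$$

Define $\Psi'$ in the same way from the second chain. By Lemma 3(d), both $|\Psi|$ and $|\Psi'|$ are surely $\lesssim r/n$.

*Step 1: large velocities.* Let $\Phi(v)=(1-r/(4|v|))_+\,v$. This map is 1-Lipschitz and vanishes for $|v|\le r/4$. If $\chi(v_0)<1$, then $|v_{j+1}|\ge r-2n\omega\ge r/2$ for all $j<n$. Lemma 3(d) therefore gives

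$$(1-\chi(v_0))\,|T_j|\le\langle\gamma_{j+1}-\gamma_j,\Phi(v_{j+1})\rangle.$$

By (10), the mean of the right side is $\mathbb E\langle\gamma_j,\Phi(v_j)-\Phi(v_{j+1})\rangle+O(\omega^2)$. By (8) and (10), this is

$$\lesssim\omega\,\mathbb P\big(\max\{|v_j|,|v_{j+1}|\}>r/4\big)+\omega^2\lesssim\omega^2/r^2=\omega^{1.02}.$$

Since also $|\mathbb ET_j-\bar T|\lesssim\omega^2$, we obtain $|\bar T-\mathbb E\Psi|\lesssim\omega^{1.02}$.

*Step 2: perturbing the velocity.* By (9) and Lemma 6(a),

$$|\mathbb E\Psi-\mathbb E\Psi'|\lesssim\frac rn\cdot\frac R{n\sqrt\omega}\lesssim\omega^{1.03}.$$

*Step 3: removing the bad event.* Define a path $(\hat y_j,\hat v_j)$ as the second chain outside $\mathcal B$, and as $(y_j+R_jZ,\ v_j+\beta^jRZ/n)$ on $\mathcal B$. Put

$$\hat\Psi=\chi(v_0)\,\frac2n\sum_{j=n/2}^{n-1}T(\hat y_j,\hat v_{j+1}).$$

Whenever $\chi(v_0)$ or $\chi(v_0')$ is non-zero, both possible paths satisfy the hypotheses of Lemma 3(d) and have initial speed at most $3r$. Also, $|\chi(v_0')-\chi(v_0)|\le2R/(nr)$. By Lemmas 6 and 7,

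$$|\mathbb E\Psi'-\mathbb E\hat\Psi|\lesssim\frac rn\Big(\frac{\omega n^2R^{0.99}}\rho+\omega^2+\frac R{nr}\Big)\lesssim\omega^{1.04}.$$

*Step 4: averaging over $Z$.* The endpoints $\hat y_j$ and $\hat y_{j+1}$ are always within $\rho+R/n\le2\rho$ of $y_j+R_jZ$ and $y_{j+1}+R_jZ$, respectively. If $\chi(v_0)>0$, then $|v_{j+1}|\le3r$. In that case Lemma 3(c) gives

$$\begin{aligned}
&|T(\hat y_j,\hat v_{j+1})-T(y_j+R_jZ,v_{j+1})|\\
&\qquad\lesssim\rho\,O_{6r}(y_j+R_jZ)+r\,O_{2\rho}(y_j+R_jZ)+r\,O_{2\rho}(y_{j+1}+R_jZ).
\end{aligned}$$

The first chain is independent of $Z$, and $6r\le R/4\le R_j\le R$ for $n/2\le j<n$. Conditionally on that chain, apply Lemma 3(a) to the right side and Lemma 3(b) to $T(y_j+R_jZ,v_{j+1})$. Together with (10) and Lemma 7, this gives

$$|\mathbb E\hat\Psi|\lesssim\Big(\frac{\rho r}R+\frac{r^3}{R^2}\Big)m(2R)\lesssim\omega^{1.03}R^{-0.01}\le\omega^{1.02}.$$

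Adding the four estimates proves the lemma. ∎

### A. Proof of Theorem 1

Condition (4) holds for all large $K$. By Lemma 8,

$$\Big|\frac1K\sum_{k<K}\mathbb E\big[\Gamma_k-\tfrac12\sigma^2(y_k)\big]\Big|\lesssim\omega^{1/50}.\tag{11}$$

By Assumption 1(b) and Lemma 2, $\mathbb E\mathcal L_K$ and $\mathbb E\mathcal E_K$ are bounded in $K$. Average (6) and (7) over $k<K$, let $K\to\infty$, and undo the scaling. ∎

### B. Proof of Theorem 2

We have $\mathcal L_0\le\frac12(|y_0|+1/\omega)^2+(|y_0|+\frac12)/\omega$ and $\mathcal L_K\ge-1/(2\omega)$. Hence

$$\mathcal L_0-\mathcal L_K\le\tfrac12(|y_0|+2/\omega)^2.$$

Average (6), use (11) and the convexity bound $V(y)\le\langle\bar g(y),y\rangle$, and multiply by $\alpha G^2$. ∎

### C. Proof of Theorem 3

By scaling, we may take $G=1$. The limit points $\pi_{\alpha,\omega}$ exist by Lemma 2. Put $p=v/\sqrt\omega$. The change of sign from $h$ is harmless because the claimed limit is even in $p$.

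Fix a sequence $(\alpha,\omega)\to0$. For each term, choose $K$ satisfying (4) and so large that two further conditions hold. First, the law of $(y,-p)$ under $\mu$ is within $o(1)$ of $\pi_{\alpha,\omega}$ in a metric for weak convergence. Second, the bounds of Theorem 1 hold at $K$ with $2\varepsilon$ in place of $\varepsilon$.

Sharpness then gives $\mathbb E_\mu|y|=O(1)$. Thus $x\to x^*$ in probability, and $\mathbb E_\mu|p|^2\to d\tau$. The laws of $(y,p)$ are therefore tight. Let $\pi$ be any subsequential limit.

*The velocity.* Take $\phi\in C_c^\infty(\mathbb R^{2d};\mathbb R^d)$. After one step,

$$p^+=\beta p-\sqrt\omega\,\bar g(y)-\sqrt\omega\,\xi(y,\zeta),\qquad|p^+-p|\le2\sqrt\omega.$$

Put $\Theta(\zeta,y,p^+)=-\sqrt\omega\,\langle\xi(y,\zeta),\phi(y,p^+)\rangle$. The Donsker–Varadhan inequality, applied conditionally on $(y,p^+)$, and a Taylor expansion give

$$\begin{aligned}
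I(\zeta;S^+)&\ge\mathbb E\big[\Theta(\zeta,y,p^+)-\log\mathbb E_{\zeta'}e^{\Theta(\zeta',y,p^+)}\big]\\
&=\omega\,\mathbb E_\mu\big[\operatorname{tr}(\Sigma\nabla_p\phi)-\tfrac12\phi^\top\Sigma\phi\big]+O_\phi(\omega^{3/2}).
\end{aligned}$$

Divide by $\omega$, use Lemma 4, and pass to the limit:

$$\mathbb E_\pi\big[2\tau\operatorname{div}_p\phi-\tau|\phi|^2\big]\le d.$$

By Fatou's lemma, $\mathbb E_\pi|p|^2\le d\tau$. Using smooth cutoffs, we may therefore take $\phi=p/\tau+t\psi$ with $\psi\in C_c^\infty$ and $t\in\mathbb R$. This gives

$$\big(d-\mathbb E_\pi|p|^2/\tau\big)+2t\,\mathbb E_\pi\big[\tau\operatorname{div}_p\psi-\langle p,\psi\rangle\big]\le\tau t^2\,\mathbb E_\pi|\psi|^2.$$

Setting $t=0$ shows that $\mathbb E_\pi|p|^2=d\tau$. Hence $|p|^2$ is uniformly integrable along the subsequence. Letting $t\to0$ from both sides shows that the coefficient of $t$ vanishes. This says that $\nabla_p(e^{|p|^2/2\tau}\pi)=0$ as a distribution. Therefore $\pi=\nu\otimes\mathcal N(0,\tau I)$ for some law $\nu$.

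*The position.* For $\varphi\in C_c^\infty(\mathbb R^d)$, telescoping gives

$$\mathbb E[\varphi(y^+)v^+-\varphi(y)v]=O(1/K)=o(\omega).$$

Write the integrand as $(\varphi(y^+)-\varphi(y))v^++\varphi(y)(v^+-v)$ and divide by $\omega$. By uniform integrability, the mean of the first part tends to $\mathbb E_\pi[pp^\top\nabla\varphi]$. The mean of the second is $-\mathbb E_\mu[\varphi\,(v+\bar g)]$, and $v\to0$ in mean. Thus

$$\tau\int\nabla\varphi\,d\nu=\lim\mathbb E_\mu[\varphi\,\bar g].\tag{12}$$

The right side has norm at most $\int|\varphi|\,d\nu$. So the distributional gradient of $\nu$ is a finite measure, and $\nu$ has a density $\varrho$ of bounded variation.

The convex functions $V$ converge locally uniformly to $V_0=F'(x^*;\cdot)$. Any limit of their subgradients, taken at points tending to $y$, belongs to $\partial V_0(y)$. Since $V_0$ is differentiable $\nu$-almost everywhere, the limit in (12) is $\int\varphi\nabla V_0\,d\nu$. Hence $\tau\nabla\varrho=-\varrho\nabla V_0$, which gives $\varrho\propto e^{-V_0/\tau}$. Every subsequential limit is therefore the claimed law.

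Finally, by homogeneity, the volume of $\{V_0\le t\}$ is proportional to $t^d$. So $V_0(y)/\tau$ has the $\mathrm{Gamma}(d,1)$ law under $\nu$. ∎

### D. Proof of Theorem 4

*Bounded gradients.* Let $A=\sum_i|a_i|/B$ and $\tilde z=x-\alpha\beta h/\omega$. Suppose that $\alpha\lambda\le\omega/8$, and take $G_0\ge3A$.

On the set $\{\lambda|\tilde z|\le G_0/2,\ |h|\le G_0\}$, we have $\lambda|x-\tilde z|\le G_0/8$ and $|g|\le G_0$. The update $\tilde z^+=\tilde z-\alpha g$ gives

$$\lambda|\tilde z^+|\le(1-\alpha\lambda)G_0/2+\alpha\lambda(G_0/8+A)\le G_0/2.$$

The set is therefore invariant. For a fixed large $G_0$, it contains the initial support. Clipping the gradient of the regularizer at norm $G_0$ then changes neither the iterates nor the minimizer. The clipped problem is convex and satisfies Assumptions 1–3 with $G=2G_0$. Its $\kappa$ is fixed, because $\Sigma(x)$ takes finitely many positive definite values.

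*Localization.* Write $u=x-x^*$. Let $\mathbb A$ denote the limit of $\mathbb A_K$ along any subsequence on which the averages below converge.

For small fixed $\delta>0$, we have $\langle\bar g,u\rangle\ge\lambda\delta|u|/2$ when $|u|\ge\delta$. Lemma 2 with $L=\delta/(\alpha G)$ shows that, once $\alpha/\omega$ is small,

$$\limsup_k\mathbb P(|u^k|>2\delta)\le e^{-c_\delta/\alpha}\tag{13}$$

for some $c_\delta>0$. Near $x^*$, direct computation gives

$$\bar g=\lambda u+\frac1N\sum_{i\in\mathcal M}(\theta_i-s_i(x))a_i,\qquad F-F^*=\langle\bar g,u\rangle-\frac\lambda2|u|^2.\tag{14}$$

*The three averages.* Since $\tilde z$ is bounded, $\mathbb A[\bar g]=0$. By (13), (14) and linear independence, $\mathbb A[s_i]\to\theta_i$ for every $i$. Thus $\mathbb A[\Sigma]\to\Sigma^*$, and Theorem 1 yields

$$\mathbb A\langle\bar g,u\rangle=\tfrac\alpha2\operatorname{tr}\Sigma^*+o(\alpha).\tag{15}$$

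Because $0<\theta_i<1$ on $\mathcal M$, (14) gives $\langle\bar g,u\rangle\ge c|Pu|$ near $x^*$ for some $c>0$. By (13) and (15), $\mathbb A|Pu|^2\le O(\delta\alpha)+o(\alpha)$ for each small $\delta$. Hence

$$\mathbb A|Pu|^2=o(\alpha).\tag{16}$$

Let $P^\perp=I-P$. The algebra of (6) applies to the $P^\perp$ components of the recursion, with potential $\frac\lambda2|P^\perp u|^2$. By (14), the gradient of this quadratic equals $P^\perp\bar g$ near $x^*$. Its rescaled trapezoid error therefore vanishes when both endpoints are near $x^*$, and it is bounded otherwise. By (13), this error contributes $O(e^{-c_\delta/\alpha}/\omega)=o(1)$ to the average of $\Gamma_k$. Therefore

$$\lambda\,\mathbb A|P^\perp u|^2=\tfrac\alpha2\operatorname{tr}P^\perp\Sigma^*+o(\alpha).\tag{17}$$

Substituting (15)–(17) into (14), and using (13) once more, gives

$$\mathbb A[F-F^*]=\tfrac\alpha2\operatorname{tr}\Sigma^*-\tfrac\alpha4\operatorname{tr}P^\perp\Sigma^*+o(\alpha),$$

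which is the claimed formula. ∎

### E. Proof of Proposition 1

Take $G=1$, $n=\lfloor t/\sqrt\omega\rfloor$ and $\ell=\log(1/\beta)$. Start from

$$v_0=\tanh(n\ell/2),\qquad y_0=n/2-\beta v_0/\omega.$$

Apply (5) with $g=1$ for $n$ steps. Then $v_j=-1+(1+v_0)\beta^j$ and $z_j=n/2-j$. Hence $(y_n,v_n)=-(y_0,v_0)$.

We check that $g=1$ is the correct subgradient at each of these steps. First, $y_0>0$, because $v_0<n\ell/2$ and $\beta\ell<\omega$. Next,

$$v_0=\frac{n\omega}2\Big(1+\frac\omega2-\frac{t^2\omega}{12}+o(\omega)\Big),$$

so $y_{n-1}=v_0/\omega-n/2>0$ when $t^2<6$ and $\omega$ is small. The sequence $y_j$ is concave, so it is positive for all $0\le j<n$. By symmetry, we obtain an orbit of period $2n$.

On this orbit, $y_j=\omega j(n-j)/2+o(1)$ uniformly for $0\le j<n$. The mean of $|y|$ therefore tends to $t^2/12$.

As long as the signs agree, a perturbation $(e,e')$ of the initial state changes each position by at most $|e|+|e'|/\omega$. All sufficiently small perturbations thus preserve the signs forever. The change in position converges to a constant, which does not affect the mean of $|y|$ because the two signs occur equally often. ∎
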